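# A Short Convergence Proof for the Han–Sun Newton Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Sun gave a Newton method that solves one linear system per iteration for variational inequalities with a $C^1$ mapping and convex $C^2$ constraints. They proved that it converges locally and $Q$-superlinearly if, at the solution, the constant rank constraint qualification holds and the iteration matrices are nonsingular. The rate is $Q$-quadratic if the Jacobian of the mapping and the Hessians of the constraints are also locally Lipschitz. We give a short proof of this theorem under the same assumptions. Each step of the method is exactly one block of a classical Newton step for one of finitely many explicit smooth systems, so no differentiability property of the projection is needed. We also derive the local superlinear convergence of the Broyden version when the Jacobian is locally Lipschitz and the initial matrix is sufficiently accurate.

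**Key Words.** Variational inequalities, Newton method, quasi-Newton method, constant rank constraint qualification, $Q$-superlinear convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, let $h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable, and assume that
$$S=\{y\in\mathbb R^n \mid h_i(y)\le 0,\ i=1,\dots,m\}$$
is nonempty. The problem $VI(S,F)$ asks for $x\in S$ with $F(x)^T(y-x)\ge0$ for all $y\in S$. Its solutions are the zeros of
$$E(x)=x-\Pi_S(x-F(x)),$$
where $\Pi_S$ is the Euclidean projection onto $S$.

Han and Sun [6] apply a Newton iteration to $E$, using the computable generalized Jacobian $\partial_C\Pi_S$ of Sun, Fukushima and Qi [13]. Their main result [6, Theorem 2.1], restated as Theorem 2.1 below, assumes the constant rank constraint qualification (CRCQ) and a nonsingularity condition at the solution. Strict complementarity and uniqueness of multipliers are not assumed.

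The proof in [6] rests on [13, Lemma 2.3], which says that $\partial_C\Pi_S$ is upper semicontinuous and approximates $\Pi_S$ to first order. Behind that lemma is the analysis of Pang and Ralph [10]. Multipliers exist by Janin's theorem [7], the implicit function theorem produces smooth branches, and $\Pi_S$ is shown to be pieced together from these branches. The approximation of $\Pi_S$ is then transferred to $E$, and a nonsmooth Newton estimate finishes the proof.

In this paper we treat the projected point and its multipliers as independent variables. The Han–Sun step then becomes, by an exact identity, part of an ordinary Newton step for a smooth map. Implicit branches, the approximation lemma and the chain-rule estimate all disappear. Of the earlier analysis, only a short limit argument for index sets remains, and the same argument gives the existence of multipliers. Besides calculus and linear algebra, we use only the nonexpansiveness of $\Pi_S$, the Karush–Kuhn–Tucker (KKT) theorem under Slater's condition, and Carathéodory's theorem for cones.

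The devices involved have precedents. Reduction to finitely many smooth systems goes back to Kojima and Shindo [8], and adding intermediate variables is the idea of the lifted Newton method [1]. The limit argument is that of [10]; its use on approximate KKT points is familiar from [11, 2]. Lewis and Wylie [9] analyze related methods by linearizing a single manifold, under a nondegeneracy assumption. Gfrerer and Outrata [5] treat nondegenerate constraint systems through semismoothness\*. Our contribution is the direct reduction of the Han–Sun theorem, with its degenerate constraints, to the smooth case.

Section 2 contains the whole proof. Section 3 is a supplement on the quasi-Newton theorem of [6], whose proof was omitted there. The global convergence results of [6] are not treated.

## 2. The local Newton method

Vector norms are Euclidean. For $J\subseteq\{1,\dots,m\}$, let $h_J=(h_i)_{i\in J}$ and let $A_J(y)$ be the matrix with columns $\nabla h_i(y)$, $i\in J$. The CRCQ holds at $\bar y\in S$ if $A_J(\cdot)$ has constant rank near $\bar y$ for every $J$ with $h_J(\bar y)=0$. It then holds at all points of $S$ near $\bar y$, because inactive constraints stay inactive.

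We recall the definition of $\partial_C\Pi_S$ from [13]. Call $(J,\lambda)$ a *basis at* $z\in\mathbb R^n$ if, with $y=\Pi_S(z)$,
$$y+A_J(y)\lambda=z,\qquad h_J(y)=0,\qquad \lambda\ge0,\qquad A_J(y)\text{ has full column rank}. \tag{2.1}$$
The set $J$ may be empty. Given a basis, put $A=A_J(y)$ and $C=I+\sum_{i\in J}\lambda_i\nabla^2h_i(y)$. By convexity, $C\succeq I$. The set $\partial_C\Pi_S(z)$ consists of the matrices
$$P=C^{-1}-C^{-1}A(A^TC^{-1}A)^{-1}A^TC^{-1}$$
given by all bases at $z$, with $P=I$ when $J=\emptyset$. This formula says that, for every $r\in\mathbb R^n$,
$$Cv+A\mu=r,\quad A^Tv=0\qquad\text{has a unique solution }(v,\mu),\text{ and }v=Pr. \tag{2.2}$$
Finally, let
$$\mathcal W(x)=\{I-P(I-F'(x))\mid P\in\partial_C\Pi_S(x-F(x))\}.$$

**Newton's method** [6]

Given $x^0\in\mathbb R^n$, for $k=0,1,\dots$ choose any $W_k\in\mathcal W(x^k)$ and set
$$x^{k+1}=x^k-W_k^{-1}E(x^k). \tag{2.3}$$

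The following lemma is the only place where the rank condition is used.

**Lemma 2.1** *Suppose that the CRCQ holds at $y=\Pi_S(z)$.*

*(a) Fix $J$. Let $(y^k,z^k)\to(y,z)$, $h_J(y^k)\to0$ and $y^k+A_J(y^k)\lambda^k=z^k$, where $\lambda^k\ge0$ and $A_J(y^k)$ has full column rank. Then $\lambda^k$ converges to some $\lambda$, and $(J,\lambda)$ is a basis at $z$.*

*(b) There is a basis at $z$.*

**Proof.** (a) Since $h_J(y)=0$, the CRCQ shows that $A_J(y)$ has full column rank. Hence, with $A_k=A_J(y^k)$, the vectors $\lambda^k=(A_k^TA_k)^{-1}A_k^T(z^k-y^k)$ converge, and (2.1) holds in the limit.

(b) Let $y^k$ be the projection of $z$ onto $\{u\mid h_i(u)\le 1/k\text{ for all }i\}$. Then $\|y^k-z\|\le\|y-z\|$ and all cluster points of $\{y^k\}$ lie in $S$, so $y^k\to y$. Any point of $S$ is a Slater point for the relaxed constraints. By the KKT theorem [12, §28], $z-y^k$ is therefore a nonnegative combination of gradients $\nabla h_i(y^k)$ with $h_i(y^k)=1/k$. By Carathéodory's theorem these gradients can be chosen linearly independent. Some index set $J$ occurs infinitely often, and (a) applies to that subsequence. $\square$

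**Theorem 2.1** *Let $x^*$ solve $VI(S,F)$. Suppose that the CRCQ holds at $x^*=\Pi_S(x^*-F(x^*))$ and that every matrix in $\mathcal W(x^*)$ is nonsingular. Then $x^*$ has a neighborhood $N$ such that, for $x^0\in N$, the sequence (2.3) is well defined and converges $Q$-superlinearly to $x^*$. If $F'$ and all $\nabla^2h_i$ are Lipschitz continuous near $x^*$, the convergence is $Q$-quadratic.*

**Proof.** For each $J$, define a $C^1$ map of $\mathbb R^{2n+|J|}$ into itself by
$$G_J(x,y,\lambda)=\big(\,x-y,\ \ y+A_J(y)\lambda-x+F(x),\ \ h_J(y)\,\big).$$

*Step 1: the iteration is a classical Newton step.* Let $W\in\mathcal W(x)$ come from the basis $(J,\lambda)$, and put $y=\Pi_S(x-F(x))$ and $w=(x,y,\lambda)$. Then
$$G_J(w)=(E(x),\,0,\,0),\qquad G_J'(w)(d,v,\mu)=\big(\,d-v,\ \ Cv+A\mu-(I-F'(x))d,\ \ A^Tv\,\big).$$
By (2.2), for each $d$ exactly one pair $(v,\mu)$ makes the last two components of the derivative vanish. For this pair $v=P(I-F'(x))d$, so the first component is $Wd$. Thus $G_J'(w)$ is nonsingular if and only if $W$ is. In that case $W^{-1}$ is the leading $n\times n$ block of $G_J'(w)^{-1}$, and
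$$x^+:=x-W^{-1}E(x)\quad\text{is the first block of}\quad w^+:=w-G_J'(w)^{-1}G_J(w).$$

*Step 2: the classical estimate.* We claim that as $x\to x^*$, uniformly over $W\in\mathcal W(x)$, the matrix $W$ is nonsingular and
$$\|W^{-1}\|=O(1),\qquad \|x^+-x^*\|=o(\|E(x)\|), \tag{2.4}$$
with $O(\|E(x)\|^2)$ in place of $o(\|E(x)\|)$ in the Lipschitz case. There are finitely many index sets, so it suffices to check this along a sequence $x\to x^*$ on which $J$ is fixed.

Along such a sequence $y\to x^*$. Lemma 2.1(a) gives $w\to w^*=(x^*,x^*,\lambda^*)$, where $(J,\lambda^*)$ is a basis at $x^*-F(x^*)$. By Step 1 at $x^*$, we have $G_J(w^*)=0$ and $G_J'(w^*)$ is nonsingular. Write
$$G_J(w)=M(w-w^*),\qquad M=\int_0^1G_J'(w^*+t(w-w^*))\,dt .$$
Both $M$ and $G_J'(w)$ tend to $G_J'(w^*)$. Hence they, and $W$, eventually have bounded inverses, and
$$w^+-w^*=\big(M^{-1}-G_J'(w)^{-1}\big)\,G_J(w).$$
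The matrix in parentheses tends to zero and $\|G_J(w)\|=\|E(x)\|$, which proves (2.4). In the Lipschitz case $G_J'$ is Lipschitz near $w^*$, so this matrix is $O(\|w-w^*\|)=O(\|M^{-1}G_J(w)\|)=O(\|E(x)\|)$. The claim follows.

*Step 3: convergence.* Since $E$ is locally Lipschitz, $\|E(x)\|=O(\|x-x^*\|)$. By Lemma 2.1(b), $\mathcal W(x)$ is nonempty for $x$ near $x^*$. So there is a ball $N$ about $x^*$ on which the step is defined and $\|x^+-x^*\|\le\frac12\|x-x^*\|$ for every choice of $W$. Iterates starting in $N$ stay there and converge to $x^*$, and Step 2 gives both rates. $\square$

**Remark 2.1.** Estimate (2.4) also gives $\|E(x^+)\|=o(\|E(x)\|)$. Under the assumptions of Theorem 2.1, the residual test in the hybrid method of [6, Section 3] therefore accepts every Newton step near $x^*$.

**Remark 2.2.** It is stated in [6] that $P^2=P$. This is true for affine constraints but not in general: for the unit ball and $\|z\|>1$, one finds $P=(I-yy^T)/\|z\|$. The identity is used neither above nor in the proof of Theorem 2.1 in [6].

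## 3. The local quasi-Newton method

We now combine (2.4) with the bounded deterioration argument of Broyden, Dennis and Moré [3, 4] to prove [6, Theorem 2.2].

**Quasi-Newton method (Broyden's update)** [6]

Given $x^0\in\mathbb R^n$ and $D_0\in\mathbb R^{n\times n}$, for $k=0,1,\dots$ stop if $E(x^k)=0$. Otherwise choose $P_k\in\partial_C\Pi_S(x^k-F(x^k))$ and set
$$V_k=I-P_k(I-D_k),\qquad d^k=-V_k^{-1}E(x^k),\qquad x^{k+1}=x^k+d^k,$$
$$D_{k+1}=D_k+\frac{\big(F(x^{k+1})-F(x^k)-D_kd^k\big)(d^k)^T}{\|d^k\|^2}.$$

**Theorem 3.1** *Let $x^*$ solve $VI(S,F)$. Suppose that the CRCQ holds at $x^*$, that every matrix in $\mathcal W(x^*)$ is nonsingular, and that $F'$ is Lipschitz continuous near $x^*$ with constant $\gamma$. Then there are $\varepsilon,\delta>0$ such that, if $\|x^0-x^*\|\le\varepsilon$ and $\|D_0-F'(x^0)\|\le\delta$, the method is well defined and either stops at $x^*$ or converges $Q$-superlinearly to $x^*$.*

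**Proof.** By (2.4), $x^*$ is an isolated zero of $E$, so near $x^*$ the method can stop only at $x^*$. Put
$$e_k=\|x^k-x^*\|,\qquad B_k=D_k-F'(x^*),\qquad b_k=\|B_k\|_F,\qquad W_k=I-P_k(I-F'(x^k)).$$
For small $e_k$, (2.4) gives $\|W_k^{-1}\|\le\kappa$ with a fixed $\kappa$. Also $\|P_k\|\le1$, because $\|v\|^2\le v^TCv=v^Tr$ in (2.2). Since $V_k-W_k=P_k(D_k-F'(x^k))$, the matrix $V_k$ is nonsingular when $e_k$ and $b_k$ are small, and
$$x^{k+1}=\big(x^k-W_k^{-1}E(x^k)\big)-W_k^{-1}P_k(D_k-F'(x^k))d^k.$$
With $u_k=d^k/\|d^k\|$ and $t_k=\|B_ku_k\|\le b_k$, it follows from (2.4) that
$$e_{k+1}\le o(e_k)+\kappa(t_k+\gamma e_k)(e_k+e_{k+1}). \tag{3.1}$$
Hence there are $\rho,b>0$ such that, whenever $0<e_k\le\rho$ and $b_k\le b$, the step is defined and $e_{k+1}\le e_k/2$.

For such a step the update reads
$$B_{k+1}=B_k(I-u_ku_k^T)+\frac{F(x^{k+1})-F(x^k)-F'(x^*)d^k}{\|d^k\|}\,u_k^T .$$
The last term has Frobenius norm at most $\gamma e_k$, so
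$$b_{k+1}\le\sqrt{b_k^2-t_k^2}+\gamma e_k\le b_k-\frac{t_k^2}{2b}+\gamma e_k. \tag{3.2}$$
Choose $\varepsilon\le\rho$ and $\delta$ so small that $b_0+2\gamma\varepsilon\le b$. By induction, $e_k\le2^{-k}\varepsilon$ and $b_k\le b_0+2\gamma\varepsilon\le b$ for every iterate. If the method does not stop, summing (3.2) gives $\sum_k t_k^2<\infty$. Thus $t_k\to0$, and (3.1) yields $e_{k+1}=o(e_k)$. $\square$
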